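# The Sphere Visits Flatland: Equality Line Searches Solve the Sharpness-Aware Problem Exactly

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent (GD) with a nonmonotone equality line search can drive the sharpness of a network lower than sharpness-aware minimization (SAM) does, although it only evaluates the training loss and its gradient. We ask: *what does this method minimize?* In the limit of the largest admissible steps, the answer is the worst-case loss over a ball, the objective that SAM only approximates. We prove that in any valley with two walls, under an explicit and sharp curvature condition, the iterates converge to the two ends of a diameter of a ball inscribed in the sublevel set. The centre is an exact stationary point of the worst-case loss, with radius half the step length. It is a global minimizer if the loss is convex. Under nondegeneracy conditions, it is a local minimizer for almost every initialization. The proof uses an exact Lyapunov function and needs no small radius and no manifold of minimizers. We also show that a nearly exact line search follows a whole path of such minimizers as the radius decreases.

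## 1. Introduction

Two influential definitions of flatness make no reference to the Hessian. Hochreiter & Schmidhuber (1997) look for large regions on which the loss $f$ stays below a tolerance. Foret et al. (2021) minimize the *sharpness-aware loss*

$$S_\rho(z):=\max_{\|d\|\le\rho}f(z+d).$$

These are two views of one problem, since $S_\rho(z)\le E$ says that the ball of radius $\rho$ around $z$ fits in $\{f\le E\}$. The SAM algorithm replaces the inner maximum by one ascent step. Wen et al. (2023) justify this in the limit $\rho\to0$, near a manifold of minimizers.

Large step sizes give a second route to flatness. At the edge of stability (Cohen et al., 2021), GD oscillates across a valley and drifts towards lower sharpness. This drift is usually derived by expanding in the amplitude of the oscillation (Arora et al., 2022; Damian et al., 2023), so the implicit objective is identified only to leading order.

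Galli et al. (2026) push the step size as far as a nonmonotone Armijo condition allows. Their *equality line search* reaches lower sharpness than SAM, and it often stalls around saddle points at which the sharpness is globally minimal. Their theory gives lower bounds on the step sizes and shows that the gradient vanishes. It does not say which points the method prefers.

*Q: Which objective does GD minimize when it always takes the largest admissible step?*

We show that the objective is $S_\rho$ itself. Our contributions are the following.

- We find an exact Lyapunov function for the limiting line search. It gives convergence to an oscillation around a stationary point of $S_\rho$, with no small parameter (Theorem 2.4).
- We show that a nondegenerate oscillation attracts if and only if its centre locally minimizes $S_\rho$, and that saddles of $S_\rho$ are avoided (Theorem 2.5).
- We show that the line search of Galli et al. tracks these minimizers over a range of radii, and we give an exact formula for the limiting step size (Theorem 2.6).
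- We verify our assumption for least-squares losses with one dominant curvature direction, with constants independent of the dimension (Proposition 3.1).

## 2. Inscribed Spheres and How to Find Them

Throughout, $f:\mathbb R^n\to\mathbb R$ is real analytic and $B(z,r)$ is an open ball. Given $c,\delta\in(0,1)$, an equality line search returns a step size $\eta_k$ that satisfies

$$f(w_k-\eta\nabla f(w_k))\le R_k-c\eta\|\nabla f(w_k)\|^2,\tag{1}$$

while $\eta_k/\delta$ does not. It then sets $w_{k+1}=w_k-\eta_k\nabla f(w_k)$. The reference value of Zhang & Hager (2004) has the form

$$R_0=f(w_0),\qquad R_{k+1}=(1-\omega_k)R_k+\omega_kf(w_{k+1}),$$

where $\omega_k\in[\omega,1]$ for a fixed $\omega>0$.

The steps are largest as $c\to0$ and $\delta\to1$. In this limit, each step returns to the level from which it started. We study the limit first and come back to (1) in Section 2.1.

**Definition 2.1 (Exact Equality Step).** Let $\nu(w):=-\nabla f(w)/\|\nabla f(w)\|$, and let $\ell(w)$ be the least $t>0$ with $f(w+t\nu(w))=f(w)$. We set

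$$Tw:=w+\ell(w)\nu(w),\qquad \eta(w):=\frac{\ell(w)}{\|\nabla f(w)\|},\qquad u(w):=1+\langle\nu(w),\nu(Tw)\rangle .$$

A point is *regular* if these quantities are defined and $u(w)<1$. A *cycle* is a pair of regular points with $Tx=y$ and $Ty=x$. Its centre is $z=(x+y)/2$ and its radius is $\rho=\|x-y\|/2$.

Regularity means that the step meets the level set transversally. The regular points therefore form an open set on which $T$ is analytic. A regular point belongs to a cycle exactly when $u(w)=0$.

We call $B(w+r\nu(w),r)$ the *inner ball* and $B(w-r\nu(w),r)$ the *outer ball* of radius $r$ at $w$. Our assumption says that the iterates bounce between two walls whose curvature is moderate compared with the distance between them.

**Assumption 2.2 (Valley).** Let $\alpha\in(0,1]$ and $\beta>0$ satisfy

$$\tau:=2\alpha\beta+\alpha-\beta>1,$$

which forces $\alpha>1/2$. The set $\Gamma\subset\{f=E\}$ is compact, consists of regular points, and satisfies $T(\Gamma)\subset\Gamma$. For each $w\in\Gamma$ we have $\ell(Tw)\le\tau\ell(w)$, and $\{f\ge E\}$ is the union of two closed sets $W,W'$, which may depend on $w$, such that:

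1. the inner balls of radius $\alpha\ell(w)$ at $w$ and $T^2w$ miss $W$, and the one at $Tw$ misses $W'$;
2. the outer balls of radius $\beta\ell(w)$ at $w$ and $T^2w$ lie in $W$.

We call such a $\Gamma$ a *valley*. Suppose each $W$ is the complement of a convex set and has $w$ and $T^2w$ on its boundary. Then $\beta$ can be arbitrarily large, so the growth condition is void and every $\alpha>1/2$ is admissible.

The mechanism is easiest to see when $\alpha=1$. Then $w$ is a nearest point to $Tw$ on the wall that was just left. In other words, *the equality line search runs alternating projections backwards*. Alternating projections shorten their steps and seek a narrow place between two walls, and the line search does the opposite.

**Proposition 2.3 (Growing Spheres).** In a valley with $\alpha=1$, the lengths $\ell_k=\ell(w_k)$ along a trajectory $w_k=T^kw_0$ are nondecreasing, and for every $k$,

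$$S_{\ell_k/2}\Big(w_{k+1}+\frac{\ell_k}{2}\nu(w_{k+1})\Big)=E .$$

For $\alpha<1$ the step length can decrease, but a correction by the angle restores monotonicity. For an endpoint $x$ of a cycle, let $P_x$ be the compression of $I-\eta(x)\nabla^2f(x)$ to $(y-x)^\perp$. We call a cycle at level $E$ *inscribed* if $P_x,P_y\succ-I$ and the closed ball with diameter $[x,y]$ meets $\{f\ge E\}$ only at $x$ and $y$.

**Theorem 2.4 (Exact Sharpness-Awareness).** Let $\Gamma$ be a valley and define

$$\Phi(w):=\log\ell(w)-\gamma u(w),\qquad\gamma:=\frac{1+\beta-\alpha}{2\tau}.$$

Then every $w\in\Gamma$ satisfies

$$\Phi(Tw)-\Phi(w)\ge\frac{\tau-1}{2\tau}\big(u(w)+u(Tw)\big).\tag{2}$$

For every $w_0\in\Gamma$, the pairs $(T^{2k}w_0,T^{2k+1}w_0)$ converge to an inscribed cycle. Its centre $z$ and radius $\rho$ satisfy $S_\rho(z)=E$, and $z$ is stationary for $S_\rho$:

$$S_\rho(z')\ge S_\rho(z)-O(\|z'-z\|^2)\qquad(z'\to z).$$

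If $f$ is convex, then $z$ is a global minimizer of $S_\rho$.

We next determine which stationary points are selected. The *multipliers* of a cycle are the eigenvalues of $D(T^2)$ on the tangent space of the level set. The cycle is *linearly stable* if they all have modulus below one. For an inscribed cycle, set

$$M:=(I+P_x)^{-1}+(I+P_y)^{-1}-I .$$

**Theorem 2.5 (Selection of Minimizers).** Let $\Gamma$ be a valley.

(a) If a cycle in $\Gamma$ has $M\succ0$, then it is linearly stable and its centre is a strict local minimizer of $S_\rho$.

(b) If $M$ has a negative eigenvalue, then the cycle has a real multiplier greater than one, and $S_\rho$ decreases quadratically along a curve through its centre.

(c) Suppose that $DT$ is invertible almost everywhere on $\Gamma$, with respect to surface measure. Then for almost every $w_0\in\Gamma$, the limit cycle has $M\succeq0$ and $S_\rho(z')\ge S_\rho(z)-O(\|z'-z\|^3)$.

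The matrix $M$ is singular exactly when $1$ is a multiplier. If no cycle in $\Gamma$ has this multiplier, then under the hypothesis of (c), almost every trajectory converges linearly to a cycle centred at a strict local minimizer of $S_\rho$.

The threshold $\tau=1$ in the curvature condition is sharp. Take a planar cycle between an arc of radius $\alpha\ell>\ell/2$ that curves inwards and an arc of radius $\beta\ell$ that curves outwards. It has $M>0$, but its multiplier $-(1-\alpha)(1+\beta)/(\alpha\beta)$ is below $-1$ as soon as $\tau<1$.

The equality of the losses also matters. For $f(w)=w^2/2+w^3/6$, a cycle of $T$ satisfies $f'(z)=-\rho^2/6$. A period-two orbit of GD with a constant step size satisfies $f'(z)=-\rho^2/2$, so its centre is not the minimizer of $S_\rho$.

### 2.1 Inexact Equality Line Searches

With $c>0$ and $\delta<1$, the level slowly falls and the inscribed sphere shrinks with it. We say that the search *does not jump over a wall* if every $\eta\in(0,\eta_k]$ satisfies (1). This is automatic when $f$ is convex along the step.

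**Theorem 2.6 (The Sharpness-Aware Path).** Let $E_1<E_0$. Let $(x_E,y_E)$, $E\in[E_1,E_0]$, be a continuous family of inscribed, linearly stable cycles with $f(x_E)=E$, centres $z(E)$ and radii $\rho(E)$. Then $z(E)$ is a strict local minimizer of $S_{\rho(E)}$, and

$$\frac{\eta(x_E)+\eta(y_E)}2=\frac{d}{dE}\,\rho(E)^2.\tag{3}$$

Suppose that $f(w_0)=E_0$, that all $T^kw_0$ are regular, and that $T^{2k}w_0\to x_{E_0}$. There are $C>0$ and $\theta<1$ such that the following holds whenever $\varepsilon:=c+1-\delta$ is small enough. If the search (1) is started at $w_0$ and does not jump over a wall, then

$$\Big\|\frac{w_k+w_{k+1}}2-z(f(w_k))\Big\|+\Big|\frac{\|w_{k+1}-w_k\|}2-\rho(f(w_k))\Big|\le C(\theta^k+\varepsilon)$$

for all $k$ before the first index $k_*$ with $f(w_{k_*})<E_1$. Moreover, $1/(C\varepsilon)\le k_*\le C/c$.

One run thus solves a continuum of sharpness-aware problems to accuracy $O(\varepsilon)$, using one gradient per iteration. Identity (3) is a finite-amplitude form of the edge of stability. For a convex quadratic with sharpness $\lambda_1$, we have $\rho^2=2(E-\min f)/\lambda_1$, and (3) reads $\eta=2/\lambda_1$.

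The proofs are in Appendix A.

## 3. Consequences for Neural Networks

### 3.1 On the Validity of the Valley Assumption

Let $f=\frac12\|F\|^2+V$, where $F:\mathbb R^n\to\mathbb R^N$ and $V$ are analytic. Let $\mu_1\ge\dots\ge\mu_N$ be the eigenvalues of $DF\,DF^\top$. Let $\varphi\in[0,\pi/2]$ be the angle between $F$ and the top eigenspace, and put $r:=\|F\|/\sqrt{\mu_1}$.

**Proposition 3.1.** For each $\kappa\in(1/2,1)$ there are $\epsilon,C,k_0>0$, depending only on $\kappa$, with the following property. Let $0<r(w_0)<\infty$ and $\cos\varphi(w_0)\ge1-\kappa$. Suppose that

$$\mathcal K:=\{w: f(w)=f(w_0),\ \|F(w)\|\ge\kappa\, r(w_0)\sqrt{\mu_1(w)}\}$$

is compact. At every $w\in\mathcal K$, suppose that $\mu_1>0$, that $1-\kappa\le\mu_i/\mu_1\le\kappa$ for $2\le i\le N$, and that on $B(w,Cr(w))$,

$$\|D^2F\|\le\epsilon\frac{\sqrt{\mu_1(w)}}{r(w)},\qquad\|\nabla V\|\le\epsilon\mu_1(w)r(w),\qquad\|\nabla^2V\|\le\epsilon\mu_1(w).\tag{4}$$

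Then $T^kw_0$ enters a valley within $k_0$ steps. If $N=1$, or if $\mu_2\le\kappa\mu_1/2$ on $\mathcal K$, then $DT$ is invertible on this valley.

No assumption is made on the trajectory. We give two instances.

*Interpolating networks.* Let $F$ be the vector of all residuals and let $V=0$. Suppose that $\{f\le E_0,\ \mu_1\le\Lambda\}$ is compact for some $E_0>0$, and that at its zero-loss points $DF$ has full row rank and $\mu_1$ is simple. Fix $\Lambda'<\Lambda$ and take $\kappa$ close to one. The proposition then applies to every $w_0$ with small enough positive loss, $\mu_1(w_0)\le\Lambda'$ and $\cos\varphi(w_0)\ge1-\kappa$. Any eigengap suffices, and $w_0$ need not be near a flattest minimizer.

*Scalar output with a bias.* Let $F$ be the mean residual, and let $V$ be half the variance of the residuals plus any weight decay. Here $N=1$, so the spectral and angle conditions are empty. The last bias gives $\mu_1\ge1$, which is the mechanism behind the sharpness floor of Galli et al. Condition (4) follows if

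$$\sqrt{2E}\,\|\nabla^2F\|,\qquad \|\nabla^2V\|,\qquad \|\nabla V\|/r(w_0)$$

are below an absolute constant within distance $C\sqrt{2E}$ of a compact level set $\{f=E\}$. This requires no interpolation and no upper bound on the sharpness.

### 3.2 Globally-Flat Points as Sharpness-Aware Minimizers

A minimizer of $S_\rho$ need not minimize $f$. This gives one reason for the line search to stall at a flat saddle.

As an illustration, fit the network $x\mapsto v_1v_2x+b$ to the data $(0,-s)$ and $(2,s)$, where $0<s\le1/8$. Half the mean squared error is

$$f=\tfrac12(b+v_1v_2)^2+\tfrac12(v_1v_2-s)^2 .$$

The sharpness is at least $\partial_b^2f=1$ everywhere. The origin is a globally-flat saddle, with Hessian eigenvalues $1,s,-s$.

For $0<\rho\le1/2$, the points $(v_1,v_2,b)=(0,0,\pm\rho)$ form a cycle at level $E=(\rho^2+s^2)/2$. On its ball we have $|v_1v_2|\le(\rho^2-b^2)/2$, which gives $f-E\le-(\rho^2-b^2)/8$. The eigenvalues of $P_x$ and $P_y$ are $1\pm2s\pm2\rho>-1$, so the cycle is inscribed. Its multipliers are $(1\pm2s)^2-4\rho^2$.

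By Lemmas A.2 and A.3, the saddle is a strict local minimizer of $S_\rho$ when $\rho^2>s+s^2$, and it is not a local minimizer when $\rho^2<s+s^2$. Start near a cycle of the first kind. By Theorem 2.6, the midpoints then remain near the saddle for at least order $1/(c+1-\delta)$ iterations. This agrees qualitatively with the observation of Galli et al. that raising $\delta$ from $0.5$ to $0.9$ makes stalling more frequent.

## 4. Related Works

Arora et al. (2022) show that normalized GD follows a sharpness-reducing flow on a manifold of minimizers in the small-step limit. Damian et al. (2023) explain self-stabilization through a cubic expansion. MacDonald & Vidal (2026) prove convergence to period-two orbits centred at flat minima, for nearby initial points and constant step sizes slightly above the stability threshold. Litman (2026) characterizes constant-step period-two orbits as critical points of a two-point functional. Theorems 2.4 and 2.5 concern a different step size rule. For this rule they give both convergence and an exact implicit objective at finite amplitude, throughout a valley.

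Bartlett et al. (2023) and Wen et al. (2023) analyse how SAM reduces the sharpness, and Kim et al. (2023) observe that it can be attracted to saddles. Wang et al. (2026) propose a variant of SAM that fixes a loss budget instead of a radius. On quadratics, $T$ takes twice the Cauchy step, whose alignment with the top eigenvector goes back to Raydan & Svaiter (2002).

In billiard theory, $T$ is the *slap map* of the sublevel set (Markarian et al., 2010). Its linearization is standard (Arroyo et al., 2009). The closest convergence result is that of El Morsalani & Barkatou (2026), who study $T^2$ between a convex obstacle and an outer boundary. They prove that the thickness increases under a small-slope hypothesis and a spectral condition. They deduce convergence when its critical points are isolated, and they classify the nondegenerate ones. Our hypotheses and theirs are not nested. Inequality (2) has no small parameter and allows both walls to curve inwards, as they do for a convex loss. We also allow non-isolated cycles, which the symmetries of networks produce. To our knowledge, the link between this map, line searches and $S_\rho$ is new.

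We pass from (2) to convergence by the Łojasiewicz argument of Absil et al. (2005). The measure-zero argument follows the scheme of Lee et al. (2016).

## 5. Conclusion

In a valley with two walls, GD with the largest admissible steps inflates a sphere inside the sublevel set. Its nondegenerate attractors are exact local minimizers of the sharpness-aware loss. The parameters $c$ and $1-\delta$ control how quickly the radius is then reduced.

The results have limits. We treat $\delta$ close to one, while Galli et al. mostly use $\delta=1/2$. Analyticity excludes ReLU networks, and we have not verified Assumption 2.2 for their architectures. Theorem 2.6 stops before a branch of cycles degenerates. Finally, some restriction on the number of walls is necessary: the incircle of a triangle has no antipodal contact points, so no cycle is a diameter of it. Several walls are relevant when the top eigenvalue is multiple, as it is at globally-flat points with several classes. Whether time averages approximately minimize $S_\rho$ in that case remains open.

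## A. Mathematical Details and Proofs

Section A.1 proves the monotonicity statements, and Section A.2 describes $S_\rho$ and $T$ near a cycle. Sections A.3–A.5 prove the three theorems, and Section A.6 proves Proposition 3.1.

### A.1 Proof of Proposition 2.3 and of Inequality (2)

*Proof of Proposition 2.3.* Take the sets $W,W'$ that belong to $w_k$. The inner ball of radius $\ell_k$ at $w_k$ is $B(w_{k+1},\ell_k)$, and it misses $W$. Since $W$ is closed and contains an outer ball at $w_{k+2}$, it contains $w_{k+2}$. Hence $\ell_{k+1}\ge\ell_k$.

The inner ball of radius $\ell_k/2$ at $w_{k+1}$ lies in $B(w_{k+1},\ell_k)$ and in the inner ball of radius $\ell_k$ at $w_{k+1}$. It therefore misses $W\cup W'$. Its closure contains $w_{k+1}$, so the maximum of $f$ on the closure is $E$. ∎

**Lemma A.1.** Let $w$ and $Tw$ be regular. If the growth condition and conditions 1–2 of Assumption 2.2 hold at $w$, then (2) holds at $w$.

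*Proof.* Rescale so that $\ell(w)=1$. Put

$$t=\ell(Tw),\quad D=t-1,\quad\nu_i=\nu(T^iw),\quad u=u(w),\quad u'=u(Tw),\quad v=1-\langle\nu_0,\nu_2\rangle .$$

The displacement $\Delta=T^2w-w=\nu_0+t\nu_1$ satisfies

$$\langle\nu_0,\Delta\rangle=tu-D,\qquad\langle\nu_2,\Delta\rangle=tu'-v-D,\qquad\|\Delta\|^2=D^2+2tu.\tag{5}$$

The inner ball at $w$ is disjoint from the outer ball at $T^2w$, and the same holds with the two points exchanged. Hence

$$\|\alpha\nu_0+\beta\nu_2-\Delta\|\ge\alpha+\beta,\qquad\|\alpha\nu_2+\beta\nu_0+\Delta\|\ge\alpha+\beta .$$

Squaring and using (5) gives

$$\begin{aligned}(\alpha+\beta)D+\tfrac12D^2+(1-\alpha)tu-\beta tu'+\beta(1-\alpha)v&\ge0,\\-(\alpha+\beta)D+\tfrac12D^2+(1+\beta)tu+\alpha tu'-\alpha(1+\beta)v&\ge0.\end{aligned}$$

Multiply the first line by $\alpha(1+\beta)$ and the second by $\beta(1-\alpha)\ge0$, and add. The terms in $v$ cancel. After division by $(\alpha+\beta)t$, we obtain

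$$\alpha\beta u'-(1-\alpha)(1+\beta)u\le\tau\frac{t-1}t+\frac{(t-1)^2}{2t}.\tag{6}$$

The difference between $\tau\log t$ and the right side of (6) vanishes at $t=1$. Its derivative is $(t-1)\big(\tau-\frac{t+1}2\big)/t^2$. The difference is therefore nonnegative on $(0,2\tau-1]$, which contains $(0,\tau]$.

Finally, $\alpha\beta=\tau\gamma+\frac{\tau-1}2$ and $(1-\alpha)(1+\beta)=\tau\gamma-\frac{\tau-1}2$. Thus

$$\tau\log t\ge\tau\gamma(u'-u)+\frac{\tau-1}2(u+u'),$$

which is (2). ∎

### A.2 The Sharpness-Aware Loss Near a Cycle

Given a cycle, choose orthonormal coordinates $(t,\zeta)\in\mathbb R\times\mathbb R^{n-1}$ with $z=0$, $x=(-\rho,0)$ and $y=(\rho,0)$. Near $x$, the level set is a graph $t=-\rho+h(\zeta)$, where

$$h(\zeta)=\tfrac12\zeta^\top A\zeta+O(\|\zeta\|^3).$$

Here $A$ is the compression of $\nabla^2f(x)/\|\nabla f(x)\|$ to the tangent space, so $P_x=I-2\rho A$.

**Lemma A.2.** For an inscribed cycle and $(t,\zeta)$ near $0$,

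$$S_\rho(t,\zeta)-E=\chi(t,\zeta)\Big(|t-t_0(\zeta)|+\frac{\zeta^\top M\zeta}{2\rho}+O(\|\zeta\|^3)\Big),\tag{7}$$

where $\chi$ lies between two positive constants and $t_0(\zeta)=O(\|\zeta\|^2)$.

*Proof.* The cycle is inscribed, so the maximum defining $S_\rho(t,\zeta)$ is attained near $x$ or near $y$. At points $(t',\xi)$ near $x$, the function $f-E$ equals $-\rho+h(\xi)-t'$ times a positive continuous factor. The maximum of $-\rho+h(\xi)-t'$ over the part of the ball near $x$ is

$$m_x=-t+\max_{\xi\text{ near }0}\Big[h(\xi)+\sqrt{\rho^2-\|\xi-\zeta\|^2}-\rho\Big].$$

The bracket is strongly concave in $\xi$ near $0$, because $I-\rho A=(I+P_x)/2\succ0$. Maximizing its quadratic part gives

$$m_x=-t+a_x(\zeta),\qquad a_x(\zeta)=\frac1{2\rho}\zeta^\top\big[2(I+P_x)^{-1}-I\big]\zeta+O(\|\zeta\|^3).$$

In the same way, $m_y=t+a_y(\zeta)$. Hence $S_\rho-E=\chi\max(m_x,m_y)$ with $\chi$ as stated. It remains to write

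$$\max(m_x,m_y)=\Big|t-\frac{a_x-a_y}2\Big|+\frac{a_x+a_y}2.\qquad∎$$

**Lemma A.3.** The multipliers of a cycle are the eigenvalues of $P_yP_x$. For an inscribed cycle:

- $M$ is singular exactly when $1$ is a multiplier;
- if $M$ has a negative eigenvalue, there is a real multiplier greater than $1$.

In particular, an inscribed, linearly stable cycle has $M\succ0$.

*Proof.* For a tangent vector $\xi$ at $x$, we have $D\nu(x)\xi=-A\xi$. Therefore

$$DT(x)\xi=P_x\xi+(D\ell(x)\xi)\,\nu(x).\tag{8}$$

The image is tangent to the level set at $y$, so the last term vanishes. This proves the first claim.

For $\sigma\in[0,1]$, put $M_\sigma=(I+\sigma P_x)^{-1}+(I+\sigma P_y)^{-1}-I$. Then

$$(I+\sigma P_y)M_\sigma(I+\sigma P_x)=I-\sigma^2P_yP_x.\tag{9}$$

Taking $\sigma=1$ gives the singularity criterion. Since $M_0=I$, a negative eigenvalue of $M_1$ forces $M_\sigma$ to be singular for some $\sigma\in(0,1)$. Then $\sigma^{-2}$ is a multiplier. ∎

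**Lemma A.4.** Put $p=1/\alpha-1\in[0,1)$ and $q=1+1/\beta$, so that $pq<1$. Every cycle in a valley is inscribed and satisfies $-pI\preceq P_x,P_y\preceq qI$.

*Proof.* Apply Assumption 2.2 at $x$, and note that $\alpha\ell>\rho$. With $x$ removed, the closed ball with diameter $[x,y]$ lies in the inner ball at $x$, so it misses $W$. With $y$ removed, it misses $W'$. It thus meets $\{f\ge E\}$ only at $x$ and $y$.

The inner ball at $y$ is a neighbourhood of $x$, so $W$ coincides with $\{f\ge E\}$ near $x$. The inner and outer balls at $x$ now give $-(\beta\ell)^{-1}I\preceq A\preceq(\alpha\ell)^{-1}I$. This is the stated bound on $P_x$. The argument at $y$ is the same. ∎

### A.3 Proof of Theorem 2.4

Inequality (2) is Lemma A.1. Write $\ell_k,u_k,\Phi_k$ for the values at $w_k=T^kw_0$, and put $\Delta_k=w_{k+2}-w_k$. Constants below may depend on $\Gamma$ and on the trajectory.

By (2) and compactness, $\Phi_k$ increases to a finite limit $\Phi_\infty$, and $u_k\to0$. The continuous function $\|T^2w-w\|$ vanishes wherever $u$ does, so $\Delta_k\to0$.

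Since $f(w_{k+2})=f(w_k)$, Taylor's theorem gives $\langle\nu(w_k),\Delta_k\rangle=O(\|\Delta_k\|^2)$. The first identity in (5) then gives $\ell_{k+1}-\ell_k=O(u_k+\|\Delta_k\|^2)$. Inserting this in the third identity, we obtain for large $k$

$$\|\Delta_k\|\le C\sqrt{u_k}.\tag{10}$$

Let $\Sigma=\{f=E,\ \nabla f\ne0\}$, and consider $L(x,y)=\log\|x-y\|$ on $\Sigma\times\Sigma$, off the diagonal. At $(w_k,w_{k+1})$, its gradient in $x$ vanishes and its gradient in $y$ has norm $\sqrt{u_k(2-u_k)}/\ell_k$.

We use the inequality of Łojasiewicz (1965): near any point $a$ of an analytic Riemannian manifold, an analytic function satisfies $|L-L(a)|^\vartheta\le C\|\nabla L\|$ for some $\vartheta\in[1/2,1)$. The cluster set of $(w_k,w_{k+1})$ is compact, and $L=\Phi_\infty$ on it. A finite cover therefore gives $|\log\ell_k-\Phi_\infty|^\vartheta\le C\sqrt{u_k}$ for large $k$.

It follows that $e_k:=\Phi_\infty-\Phi_k$ satisfies $e_k^\vartheta\le C\sqrt{u_k}$. If some $e_k$ is zero, then $u_k=0$ and the trajectory is already on a cycle. Otherwise, concavity and (2) give

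$$e_k^{1-\vartheta}-e_{k+1}^{1-\vartheta}\ge(1-\vartheta)e_k^{-\vartheta}(e_k-e_{k+1})\ge\sqrt{u_k}/C .$$

Summing and using (10), we get $\sum_k\|\Delta_k\|<\infty$. The even and odd iterates converge, and their limits form a cycle in $\Gamma$.

This cycle is inscribed by Lemma A.4, so $S_\rho(z)=E$. Stationarity follows from (7). If $f$ is convex, then so is $S_\rho$, and a stationary point is a global minimizer. ∎

### A.4 Proof of Theorem 2.5

The statements about $S_\rho$ follow from (7). In (b), take the curve $t=t_0(\zeta)$ with $\zeta$ along a negative eigenvector. The instability in (b) and the singularity criterion are Lemma A.3. Two claims remain.

*Linear stability in (a).* Consider all pairs $(P,Q)$ of symmetric matrices with

$$-pI\preceq P,Q\preceq qI,\qquad(I+P)^{-1}+(I+Q)^{-1}\succ I .$$

This set is convex in the variables $(I+P)^{-1}$ and $(I+Q)^{-1}$, so it is connected. It contains $(0,0)$, and it contains $(P_x,P_y)$ by Lemma A.4. By continuity of the spectral radius, it suffices to show that $QP$ never has an eigenvalue $\lambda$ of modulus one on this set.

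Identity (9) excludes $\lambda=1$. Suppose that $QP\xi=\lambda\xi$ with $\xi\neq0$, $|\lambda|=1$ and $\lambda\neq1$. Put $\zeta=P\xi$ and $s=\xi^*P\xi\in\mathbb R$. Then $\zeta^*Q\zeta=\lambda s$ is real, so $(1+\lambda)s=0$.

The spectral bounds give $P^2\preceq pqI+(q-p)P$, and likewise for $Q$. Hence

$$\|\zeta\|^2\le pq\|\xi\|^2+(q-p)s,\qquad\|\xi\|^2\le pq\|\zeta\|^2+(q-p)\lambda s .$$

Adding these inequalities contradicts $pq<1$.

*Avoidance in (c).* Let $x$ belong to a cycle of type (b). In a chart of $\Sigma$ at $x$, split the tangent space according to multipliers of modulus $>1$ and $\le1$. Write $d=(d_+,d_-)$ for this splitting.

For some $\sigma>0$ and suitable norms, $D(T^2)(x)$ expands the first part by at least $1+3\sigma$ and the second by at most $1+\sigma$. On a small ball $U$ around $x$, the nonlinear remainder is $\sigma$-Lipschitz in the maximum of the two norms.

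Suppose that the difference $d$ of two points of $U$ satisfies $\|d_+\|\ge\|d_-\|$. Then the difference $d'$ of their images satisfies

$$\|d'_+\|\ge(1+2\sigma)\|d_+\|\ge\|d'_-\|.$$

So two distinct points whose $T^2$-orbits stay in $U$ must have $\|d_+\|<\|d_-\|$. All such points lie on a Lipschitz graph of positive codimension, which is a null set.

Countably many such balls cover all cycles of type (b). A trajectory converging to one of these cycles eventually enters one of the corresponding null sets. By hypothesis, $T$ is a local diffeomorphism at almost every point of $\Gamma$, so preimages in $\Gamma$ of null sets are null. This proves (c). ∎

### A.5 Proof of Theorem 2.6

Lemmas A.2 and A.3 show that $z(E)$ is a strict local minimizer. Since $1$ is not a multiplier, the implicit function theorem shows that the family is analytic in $E$ and extends slightly beyond $[E_1,E_0]$.

Differentiate $f(x_E)=f(y_E)=E$. Both gradients point outwards along the chord, so

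$$2\rho'(E)=\frac1{\|\nabla f(x_E)\|}+\frac1{\|\nabla f(y_E)\|}.$$

Multiplying by $\rho(E)$ gives (3).

*One step of the search.* Let $\mathcal N$ be a compact set of regular points whose interior contains the $T$-orbit of $w_0$ and all cycles of the family. For $w\in\mathcal N$, put

$$\psi_w(\eta)=f(w-\eta\nabla f(w))-f(w).$$

This function is negative on $(0,\eta(w))$. Its derivative is negative at $0$ and positive at $\eta(w)$, with bounds uniform on $\mathcal N$.

Suppose that $w_k\in\mathcal N$ and that $c$ and $s_k:=R_k-f(w_k)\ge0$ are small. Condition (1) reads $\psi_{w_k}(\eta)+c\eta\|\nabla f(w_k)\|^2\le s_k$. The component of its solution set in $[0,\infty)$ that contains $0$ is therefore an interval $[0,\bar\eta]$ with

$$\bar\eta=\eta(w_k)+O(c+s_k),$$

and equality holds in (1) at $\bar\eta$.

The search does not jump over a wall and rejects $\eta_k/\delta$, so $\delta\bar\eta<\eta_k\le\bar\eta$. Hence $0\le R_k-f(w_{k+1})\le C_0\varepsilon$, where $C_0$ depends only on $f$ and $\mathcal N$. It follows that

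$$s_{k+1}=(1-\omega_k)\big(R_k-f(w_{k+1})\big)\in[0,C_0\varepsilon].$$

Since $s_0=0$, induction shows that, while the iterates stay in $\mathcal N$,

$$w_{k+1}=Tw_k+O(\varepsilon),\qquad f(w_{k+1})=f(w_k)+O(\varepsilon).\tag{11}$$

*Tracking.* By linear stability and compactness, there are an even $m$ and a $\sigma>0$ such that

$$\|T^mw-x_{f(w)}\|\le\tfrac12\|w-x_{f(w)}\|$$

whenever $f(w)\in[E_1,E_0]$ and $\|w-x_{f(w)}\|\le\sigma$. We take $\sigma$ so small that the intermediate iterates stay a fixed distance inside $\mathcal N$.

For even $k$, put $d_k=\|w_k-x_{f(w_k)}\|$. By (11), there is an even $k_1$, independent of small $\varepsilon$, with $d_{k_1}\le\sigma$. Since $T$ and $E\mapsto x_E$ are locally Lipschitz, (11) also gives $d_{k+m}\le d_k/2+O(\varepsilon)$ whenever $d_k\le\sigma$ and $k<k_*$.

For small $\varepsilon$, the iterates therefore stay in $\mathcal N$ until $k_*$, and $d_{k_1+jm}\le2^{-j}\sigma+O(\varepsilon)$. Lipschitz continuity and (11) extend the estimate to the intermediate indices. This gives the tracking bound.

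*Duration.* The second part of (11) gives $k_*\ge1/(C\varepsilon)$. For $k<k_*$, we have $R_k\ge E_1$ and

$$R_k-R_{k+1}\ge\omega c\,\eta_k\|\nabla f(w_k)\|^2\ge c/C .$$

After enlarging $C$, this gives $k_*\le C/c$. ∎

### A.6 Proof of Proposition 3.1

Choose $\alpha\in(1/2,1)$ with

$$2\kappa\alpha+\frac{1-\kappa}2<1,\tag{12}$$

and then $\beta$ with $\tau>1$. Put $C=4\beta+10+2/(1-\kappa)$. All implied constants below depend only on $\kappa$.

Given $w\in\mathcal K$, move $w$ to the origin. Divide lengths by $r(w)$, divide $F$ by $\|F(w)\|$, and divide $f$ by $\|F(w)\|^2$. By (4), in the $C^2$ norm on $B(0,C)$,

$$F(y)=a+Jy+O(\epsilon),\qquad f(y)=\text{const}+\tfrac12\|a+Jy\|^2+O(\epsilon).\tag{13}$$

Here $\|a\|=1$. The matrix $G=JJ^\top$ has top eigenvalue $1$, and its other eigenvalues lie in $[1-\kappa,\kappa]$.

*Step 1: alignment.* For the quadratic in (13), the exact equality step size is

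$$\eta=\frac{2a^\top Ga}{a^\top G^2a}\in\Big[2,\frac2{1-\kappa}\Big].$$

The step sends $a$ to the unit vector $(I-\eta G)a$. Along the ray, the quadratic has initial slope at most $-(1-\kappa)$ and second derivative at least $(1-\kappa)^2$.

For small $\epsilon$, it follows that $w$ is regular and $F(Tw)=(I-\eta G)a+O(\epsilon)$. The top eigenvalue and eigenvector of $DF\,DF^\top$ change by $O(\epsilon)$. Moreover,

$$\eta-2\ge2a^\top(G-G^2)a\ge2\kappa(1-\kappa)\sin^2\varphi(w).$$

We conclude that

$$\frac{r(Tw)}{r(w)}=1+O(\epsilon),\qquad\cos\varphi(Tw)\ge\big(1+2\kappa(1-\kappa)\sin^2\varphi(w)\big)\cos\varphi(w)-O(\epsilon).\tag{14}$$

*Step 2: the walls at an aligned point.* In this step, $o(1)$ tends to zero with $\epsilon+\varphi(w)$, uniformly for fixed $\kappa$. Let $e$ be the top unit eigenvector of $G$ that is close to $a$. Put $v=J^\top e$ and $H=J^\top J$. Then $\|v\|=1$, $Hv=v$, and

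$$0\preceq H\preceq\kappa I+(1-\kappa)vv^\top .$$

Translate coordinates so that $w=v$. By (13), $f=\text{const}+\frac12y^\top Hy+o(1)$ in $C^2$. Hence $Tw=-v+o(1)$ and $T^2w=v+o(1)$. The gradients at $w$, $Tw$ and $T^2w$ are $v$, $-v$ and $v$, up to $o(1)$. Both step lengths are $2+o(1)$, so the growth condition holds.

Define

$$W=\{f\ge E,\ \langle y,v\rangle\ge0\},\qquad W'=\{f\ge E,\ \langle y,v\rangle\le0\}.$$

Let $x\in\{w,T^2w\}$, and put $s=\langle\nu(x),d\rangle$. For $x+d$ in the inner or outer ball at $x$, Taylor's theorem gives

$$-(1+o(1))s-o(1)\|d\|^2\le f(x+d)-E\le-(1+o(1))s+\frac{1-\kappa}2s^2+\Big(\frac\kappa2+o(1)\Big)\|d\|^2 .$$

On the inner ball, $s>0$ and $\|d\|^2<(4\alpha+o(1))s$. If also $\langle x+d,v\rangle\ge0$, then $s\le1+o(1)$, and the upper bound is negative by (12). So the inner ball misses $W$. The same argument shows that the inner ball at $Tw$ misses $W'$.

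On the outer ball, $s<0$ and $\|d\|^2<(4\beta+o(1))|s|$. The lower bound is then positive, and $\langle x+d,v\rangle\ge1-o(1)>0$. So the outer ball lies in $W$.

Lemma A.1 thus applies at $w$. In the original units, $\Phi(w)=\log(2r(w))+o(1)$.

Formula (8) holds at every regular point, with $P_w$ the compression of $I-\eta(w)\nabla^2f(w)$ to $\nu(w)^\perp$. If $N=1$ or $\mu_2\le\kappa\mu_1/2$, then $P_w\succeq(1-\kappa-o(1))I$, so $DT(w)$ is invertible.

*Step 3: trapping.* Put $\lambda=\log(1/\kappa)$. Fix $\varphi_0>0$ so small that $\cos\varphi_0\ge1-\kappa$ and that, for $\varphi,\epsilon\le\varphi_0$, Step 2 applies with $|\Phi-\log2r|\le\lambda/4$. Now decrease $\epsilon$. By (14), steps from points of $\mathcal K$ have two properties:

- they preserve the condition $\varphi\le\varphi_0$;
- if $\varphi>\varphi_0$ and $\cos\varphi\ge1-\kappa$, they increase $\cos\varphi$ by at least a positive constant depending only on $\kappa$.

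This determines $k_0$. Decrease $\epsilon$ once more, so that $\log r$ changes by at most $\lambda/4$ in $k_0$ steps. The trajectory then stays in $\mathcal K$ until it reaches, within $k_0$ steps, the compact set

$$\Gamma=\{w\in\mathcal K:\ \varphi(w)\le\varphi_0,\ \Phi(w)\ge\log(2r(w_0))-\lambda/2\}.$$

Every $w\in\Gamma$ has $\log r(w)\ge\log r(w_0)-3\lambda/4$, so $Tw\in\mathcal K$. Also $\varphi(Tw)\le\varphi_0$, and $\Phi(Tw)\ge\Phi(w)$ by Lemma A.1. Hence $T(\Gamma)\subset\Gamma$, and $\Gamma$ is a valley. ∎
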